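\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{Local Pathwise Stabilization of Nonlinear $2\times2$ Markov-Jumping Hyperbolic PDEs with Boundary Input Delay: Temple Systems and a Cubic Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
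A nominal delay-compensating backstepping controller is known to stabilize linear $2\times2$ Markov-jumping hyperbolic PDEs along every sample path when the mismatch is small. This paper asks whether the guarantee survives in the nonlinear plant, where the jumps generate shocks. We consider $2\times2$ balance laws near a constant equilibrium, with genuinely nonlinear or linearly degenerate fields, whose modes share their conserved variables and Riemann coordinates. For Temple systems, such as congested Aw--Rascle--Zhang traffic, the answer is yes. Under a small mismatch, every small-amplitude entropy solution of bounded variation decays exponentially in $L^\infty$. The basin and the constants depend neither on the path nor on the total variation. If the field entering at the uncontrolled boundary is genuinely nonlinear and its wave curves have nonzero curvature, as in isentropic gas flow, the answer is no. Arbitrarily small jumps of the reflection coefficient then drive states of arbitrarily small size $m$ out of a fixed neighborhood within $O(m^{-2})$ jumps, with positive probability and under every causal controller. Conversely, under a small mismatch and for data whose amplitude times total variation is small, a decaying solution exists on every path with a discounted jump count below $cm^{-2}$. The remaining paths have probability $O(\exp(-cm^{-2}))$.
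\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{reeway} traffic, pipeline gas and open-channel flow obey nonlinear hyperbolic balance laws and are usually actuated at a boundary \cite{BC}. Their controllers are designed on a linearization. For $2\times2$ linear systems, backstepping gives an integral feedback that brings the state to zero in finite time \cite{VKC}, and an input delay can be compensated by a predictor \cite{KS}.

Abrupt changes of operating conditions are commonly described by a Markov chain. Auriol, Pereira and Kulcsar \cite{APK} proved that a nominal backstepping law tolerates such changes in the mean-square sense, and related results for traffic and for learned kernels appear in \cite{ZYAP,ZAY}. Zhang, Cao, Yu and Liu \cite{ZCYL} added an input delay and used a mode-independent Lyapunov functional. Their conclusion is notably strong. Below a mismatch threshold, one exponential estimate holds on every sample path, however often the mode jumps. All these results concern linear plants.

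For deterministic quasilinear plants, backstepping is justified for $H^2$ solutions \cite{CVKB,HVDK}. That theory cannot accommodate a jumping reflection coefficient, since a jump sends a discontinuity into the domain unless the boundary state vanishes. Feedback results that allow shocks include dissipative boundary conditions for source-free $2\times2$ systems with small total variation \cite{CEGGP}, scalar laws coupled at the boundary \cite{BCH}, and the regulation of one traffic shock \cite{CDSY}. A theory of small total variation cannot yield a pathwise guarantee, because each jump adds variation and the number of jumps is unbounded. It is therefore unclear whether the guarantee of \cite{ZCYL} is a property of the physical plants or only of their linearizations.

\textbf{Contributions}. We show that the answer depends on a feature that the linearization does not see, the curvature of the wave curves. We work near a constant equilibrium, with entropy solutions of bounded variation (BV). The fields are genuinely nonlinear or linearly degenerate, and the modes share their conserved variables and Riemann coordinates.

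First, for Temple systems with small mismatch, the nominal linear controller is pathwise exponentially stabilizing in $L^\infty$. The estimate holds for every small-amplitude solution, with no restriction on the size of the total variation or on the number of jumps (Theorem~\ref{thm:temple}).

Second, without the Temple property but still with small mismatch, a solution with the same decay exists if the amplitude $m$ of the data and the product of $m$ with their total variation are small, and the discounted number of jumps is at most $cm^{-2}$ (Theorem~\ref{thm:general}).

Third, suppose that the field entering at $x=0$ is genuinely nonlinear with nonzero curvature, and that the reflection coefficient jumps. Then, for data of the appropriate sign, $O(m^{-2})$ jumps defeat every causal controller with positive probability (Theorem~\ref{thm:no}). Thus the pathwise guarantee holds for congested traffic and fails for gas pipelines.

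We do not prove uniqueness of solutions. A contrast between Temple systems and gas-like systems is already known for boundary controllability \cite{AC,BrC}, where it arises from interactions inside the domain. The obstruction found here needs no interaction.

Section~\ref{sec:problem} describes the plant and the controller. Section~\ref{sec:perturbed} derives mode-independent estimates, and Section~\ref{sec:stability} proves the two stability theorems. Section~\ref{sec:loss} proves the impossibility theorem. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Problem statement}\label{sec:problem}
Let $w=(u,v)^\top$, $x\in(0,1)$ and $D>0$. The plant is
\begin{align}
\partial_t y(w)+\partial_x f_{\theta(t)}(w)&=y'(w)\,g_{\theta(t)}(w),\label{eq:pde}\\
u(0,t)&=\phi_{\theta(t)}(v(0,t)),\label{eq:left}\\
v(1,t)&=\rho_{\theta(t)}(u(1,t))+U(t-D),\label{eq:right}
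\end{align}
where primes denote Jacobians and $y(w)\in\mathbb R^2$ is the vector of conserved variables. As in \cite{ZCYL}, $\theta$ is a right-continuous Markov chain on a finite set $\Rcal$, its rates satisfy $\sum_{j\ne i}\tau_{ij}(t)\le\tau^\star$, and the state is not reset at the jump times $T_1<T_2<\cdots$. A \emph{path} is any mode signal with finitely many jumps on bounded intervals.

\begin{assumption}\label{as:plant}
The maps $y,f_j,g_j,\phi_j,\rho_j$ are smooth near $0$ and vanish at $0$. Moreover $y'(0)=I$ and
\[
f_j'=y'\Lambda_j,\qquad \Lambda_j(w)=\operatorname{diag}(\lambda_j(w),-\mu_j(w)),
\]
with $\lambda_j,\mu_j>0$. The $u$-field is either linearly degenerate ($\partial_u\lambda_j\equiv0$ for all $j$) or genuinely nonlinear ($\partial_u\lambda_j(0)\neq0$, with a sign independent of $j$). The same alternative holds for the $v$-field and $\partial_v\mu_j$.
\end{assumption}

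Smooth solutions thus satisfy $w_t+\Lambda_\theta(w)w_x=g_\theta(w)$. Every strictly hyperbolic $2\times2$ system has such Riemann coordinates locally. If $f$ is its flux, the fluxes $a_jf+b_jy$ with $a_j>0$ realize any values of $\lambda_j(0)$ and $\mu_j(0)$.

The plant is a \emph{Temple system} if each genuinely nonlinear field has straight integral curves \cite{Temple}. These curves are $u\mapsto y(u,v)$ for the $u$-field and $v\mapsto y(u,v)$ for the $v$-field. The curvature of the first one at the origin is
\[
\Kcal:=\partial_{uu}y_2(0).
\]

The nominal plant is
\begin{equation}\label{eq:nominal}
\begin{gathered}
w_t+\Lambda_0w_x=\Sigma_0w,\qquad
\Sigma_0=\begin{pmatrix}\sigma^u&\sigma^+\\ \sigma^-&\sigma^v\end{pmatrix},\\
u(0,t)=\phi_0v(0,t),\qquad v(1,t)=U(t-D),
\end{gathered}
\end{equation}
with $\Lambda_0=\operatorname{diag}(\lambda_0,-\mu_0)$ and $\lambda_0,\mu_0>0$. The mismatch involves only the linearizations:
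\begin{align*}
\Delta_{\max}:=\max_{j\in\Rcal}\big(&|\Lambda_j(0)-\Lambda_0|+|g_j'(0)-\Sigma_0|\\
&+|\phi_j'(0)-\phi_0|+|\rho_j'(0)|\big).
\end{align*}
The controller is linear and does not observe the mode:
\begin{equation}\label{eq:control}
U(t)=\int_0^1q(\xi)\cdot w(\xi,t)\,\dd\xi+\int_0^Dp(s)U(t-s)\,\dd s .
\end{equation}
The closed-loop state $W(t)$ consists of $w(\cdot,t)$ and the restriction of $U$ to $(t-D,t)$. We write $W^0=W(0)$ and $\norm{\cdot}_{BV}=\norm{\cdot}_\infty+\TV(\cdot)$. Initial data are always in BV.

\begin{assumption}\label{as:control}
The kernels $p,q$ are bounded and measurable. Every bounded solution of \eqref{eq:nominal}, \eqref{eq:control} satisfies $W(t)=0$ for $t\ge t_f:=D+1/\lambda_0+1/\mu_0$.
\end{assumption}

For $\sigma^u=\sigma^v=0$ and $\phi_0\neq0$, the controller of \cite{ZCYL} has these properties (Propositions~1 and~2 there). Diagonal terms can be removed by exponential weights in $x$. Applying the law of \cite{VKC} to the nominal prediction of $w(\cdot,t+D)$ then gives a controller with the same properties.

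A smooth function $\eta(w)$ is an \emph{entropy}, with flux $\psi_j$ in mode $j$, if $\partial_u\psi_j=\lambda_j\eta_u$ and $\partial_v\psi_j=-\mu_j\eta_v$. Both components of $y$ are entropies. Hence the compatibility condition for $\psi_j$ is
\begin{equation}\label{eq:goursat}
\eta_{uv}=\eta'\,(y')^{-1}y_{uv},
\end{equation}
which does not depend on $j$. Fix a small $r>0$ and let $\Omega=\{w:|y(w)|\le r\}\subset[-2r,2r]^2$. An entropy is \emph{convex} if it is a convex function of $y$ on $y(\Omega)$. In the basis $(y_u,y_v)$ its Hessian is diagonal, with entries
\begin{equation}\label{eq:hessian}
\eta_{uu}-\eta'(y')^{-1}y_{uu},\qquad \eta_{vv}-\eta'(y')^{-1}y_{vv}.
\end{equation}

An \emph{entropy solution} is an $\Omega$-valued function $w$, continuous in time with values in $L^1$ and locally bounded in time with values in BV, such that
\begin{equation}\label{eq:entropy}
\partial_t\eta(w)+\partial_x\psi_{\theta}(w)\le\eta'(w)\,G,\qquad G=g_\theta(w),
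\end{equation}
in distributions for every convex entropy. The choices $\eta=\pm y_i$ give \eqref{eq:pde}. The boundary conditions are imposed on the traces for almost every $t$. In closed loop, \eqref{eq:control} is imposed for $t\ge0$.

We use the following classical facts \cite{Glimm,Smoller,Dafermos,Serre}. The cubic estimate in (c) is due to Glimm; see also \cite[Ch.~19]{Smoller}.

\begin{proposition}\label{prop:classical}
Under Assumption~\ref{as:plant} there is a constant $\Gamma\ge0$ such that the following hold near the origin in every mode.

(a) Smooth compatible data on two lines $u=\bar u$ and $v=\bar v$ determine a solution of \eqref{eq:goursat} on a fixed square. It depends smoothly on parameters, and its $C^2$ norm is bounded by a multiple of that of the data.

(b) The Riemann problem $(w_l,w_l+z)$ for the source-free law is solved by a \emph{fan} that satisfies the entropy inequalities. The fan consists of a $v$-wave, across which $v$ changes by $\beta$, followed by a $u$-wave, across which $u$ changes by $\alpha$. One has $(\alpha,\beta)=z+e(w_l,z)$ with $|e|\le\Gamma|z|^3$ and $|e'|\le\Gamma|z|^2$.

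(c) Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be adjacent fans, in this order, with strengths at most $M$. The fan joining the extreme states differs from their sum by at most $\Gamma M\Dcal$. Here $\Dcal$ is the sum of $|\alpha_1\beta_2|$ and of those among $|\alpha_1\alpha_2|$, $|\beta_1\beta_2|$ that involve a shock.

(d) Almost every jump of an entropy solution is a Lax shock or a contact discontinuity. For a Temple system, $v$ is constant across $u$-waves, $u$ is constant across $v$-waves, and one can take $\Gamma=0$.
\end{proposition}

\section{Perturbed nominal system}\label{sec:perturbed}
In Sections~\ref{sec:perturbed} and~\ref{sec:stability}, both assumptions are in force. We fix a path and work on the window $[0,T]$, where
\[
T:=t_f+D+4/\mu_0+4/\lambda_0 .
\]
The constants $C$, and those implicit in $O(\cdot)$, depend only on the nominal data $\Lambda_0,\Sigma_0,\phi_0,D,p,q$ unless we say otherwise. Let $\eps>0$ be small in terms of these data. If $\Delta_{\max}\le\eps/2$ and $r$ is small, then $\Gamma r\le\eps$, and on $[-2r,2r]^2$
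\begin{equation}\label{eq:small}
\begin{gathered}
|y'-I|,\ |\Lambda_j-\Lambda_0|,\ |f_j'-\Lambda_0|\le\eps,\\
|g_j'-\Sigma_0|,\ |\phi_j'-\phi_0|,\ |\rho_j'|\le\eps .
\end{gathered}
\end{equation}
We assume these inequalities.

The existence proof uses a regularized source. Let $J_0$ be the identity and, for $0<\delta\le\eps$, let
\[
J_\delta w(x)=\frac1\delta\int_0^\delta w((1-\delta)x+\xi)\,\dd\xi .
\]
This operator increases neither the sup norm nor the total variation. With $\Sigma^{\rm d}=\operatorname{diag}(\sigma^u,\sigma^v)$, a \emph{$\delta$-solution} is defined like a closed-loop entropy solution, but with
\begin{equation}\label{eq:source}
G=\Sigma^{\rm d}w+S,\qquad S=g_\theta(J_\delta w)-\Sigma^{\rm d}J_\delta w .
\end{equation}
The case $\delta=0$ is the original system.

The first lemma shows that after time $t_f$ the state is, up to a small error, the derivative of a small function. The total variation does not enter the estimate.

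\begin{lemma}\label{lem:weak}
There is a function $\omega(\eps)\ge\eps$, depending only on the nominal data and tending to $0$ with $\eps$, with the following property. Let $W$ be a $\delta$-solution with $\norm{W(t)}_\infty\le M$ on $[0,T]$. Then there is a Lipschitz function $Z=(Z_1,Z_2)$ such that, for $t_f\le t\le T$,
\begin{gather}
|Z|\le C\eps M,\qquad Z_t=w+O(\eps M),\label{eq:Z1}\\
\Lambda_0Z_x=-w+O(\eps M),\qquad |U(t)|\le C\omega(\eps)M .\label{eq:Z2}
\end{gather}
\end{lemma}
\begin{proof}
Let $(\bar w,\bar U)$ be the nominal closed-loop solution with datum $W^0$. It is $O(M)$. Define
\[
F=\int_0^t\Lambda_0^{-1}f_\theta(w)\,\dd s,\qquad Z=F-\int_0^t\bar w\,\dd s,
\]
and $P(t)=\int_0^t(U-\bar U)\,\dd s$, with $P=0$ for $t\le0$. Integration of the balance law in time gives
\[
\Lambda_0F_x=y(w^0)-y(w)+\int_0^ty'(w)G\,\dd s .
\]
Thus $F$ is Lipschitz with constant $CM$, and likewise $Z$. Since $F=\int_0^tw\,\dd s+O(\eps M)$, we get $\int_0^t(J_\delta w-w)\,\dd s=O(\eps M)$. By \eqref{eq:small} and \eqref{eq:source},
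\[
\int_0^ty'(w)G\,\dd s=\Sigma_0F+O(\eps M).
\]
Subtracting the time integral of \eqref{eq:nominal}, we obtain
\begin{equation}\label{eq:Zder}
\begin{aligned}
Z_t&=w-\bar w+O(\eps M),\\
\Lambda_0Z_x&=-(w-\bar w)+\Sigma_0Z+O(\eps M).
\end{aligned}
\end{equation}
Add these equations, and integrate the boundary conditions and the control law in time. Up to terms $O(\eps M)$ in the sup norm,
\begin{gather*}
Z_t+\Lambda_0Z_x=\Sigma_0Z,\\
Z_1(0,t)=\phi_0Z_2(0,t),\qquad Z_2(1,t)=P(t-D),\\
P(t)=\int_0^1q\cdot Z\,\dd\xi+\int_0^Dp(s)P(t-s)\,\dd s .
\end{gather*}
The initial data are zero. Integration along characteristics and Gronwall's inequality, on successive intervals of length $D$, give $|Z|+|P|\le C\eps M$ on $[0,T]$.

For $t\ge t_f$, Assumption~\ref{as:control} gives $\bar w(\cdot,t)=0$ and $U=\dot P$ on $(t-D,t)$. The claims on $Z$ follow from \eqref{eq:Zder}. In \eqref{eq:control}, replace $q,p$ by $C^1$ functions $\tilde q,\tilde p$ and integrate by parts. This bounds $|U(t)|$ by $CM$ times
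\[
\norm{q-\tilde q}_{L^1}+\norm{p-\tilde p}_{L^1}+\eps\big(1+\norm{\tilde q}_{C^1}+\norm{\tilde p}_{C^1}\big).
\]
Let $\omega(\eps)$ be the infimum of this expression over $\tilde q,\tilde p$.
\end{proof}

To pass to the sup norm we use barriers that do not involve the active speeds. A \emph{barrier for $\pm u$} from time $s$ is a Lipschitz function $H(x,t)$, $t\ge s$, such that
\begin{equation}\label{eq:barrier}
H_t+\lambda_0H_x-\eps|H_x|\ge\sigma^uH\pm S_1\quad\text{a.e.}
\end{equation}
A function $\tilde w=(\tilde u,\tilde v)$ \emph{respects $H$ with defect $E$} if the following holds: when $\pm\tilde u\le H$ at time $s$ and on $x=0$, then $\pm\tilde u\le H+E$ for $t\ge s$, boundary values included. For $\pm v$, replace $\lambda_0,\sigma^u,S_1$ and $x=0$ by $-\mu_0,\sigma^v,S_2$ and $x=1$. Below, $\tilde w$ is either $w$ or a discrete approximation of it.

\begin{lemma}\label{lem:contraction}
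Let $W,M$ be as in Lemma~\ref{lem:weak}, and let $E\ge0$. There are four barriers of size $O(M+E)$, depending only on $W,M,E$, with the following property. Suppose that $\tilde w$ respects them with defect $E$, that $|\tilde w|\le M$, and that for $t\ge t_f+D$
\begin{align*}
|\tilde u(0,t)|&\le(|\phi_0|+1)|\tilde v(0,t)|,\\
|\tilde v(1,t)|&\le\eps M+|U(t-D)|+E .
\end{align*}
Then $\norm{\tilde w(\cdot,T)}_\infty\le C(\omega(\eps)M+E)$.
\end{lemma}
\begin{proof}
Put
\[
H_1=\frac{\sigma^+\mu_0}{\lambda_0+\mu_0}J_\delta Z_2,\qquad
H_2=\frac{\sigma^-\lambda_0}{\lambda_0+\mu_0}J_\delta Z_1 .
\]
Note that $\partial_xJ_\delta=(1-\delta)J_\delta\partial_x$. For $t\ge t_f$, \eqref{eq:Z1} and \eqref{eq:Z2} give $|H_i|\le C\eps M$, $|\partial_xH_i|\le CM$ and
\begin{align*}
(\partial_t+\lambda_0\partial_x)H_1&=S_1+O(\eps M),\\
(\partial_t-\mu_0\partial_x)H_2&=S_2+O(\eps M).
\end{align*}
Let $s_1=t_f+D$ and $\hat t=t-s_1$. If $b$ is a large multiple of $\omega(\eps)M+E$ and $\eps\le\mu_0/2$, the functions
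\[
\pm H_2+\e^{|\sigma^v|\hat t}\Big(b(1+\hat t)+M\big(2-x-\tfrac12\mu_0\hat t\,\big)^+\Big)
\]
are barriers for $\pm v$. They dominate $\pm\tilde v$ at time $s_1$, and on $x=1$ by \eqref{eq:Z2}. The term containing $M$ vanishes for $t\ge s_2:=s_1+4/\mu_0$. Hence $|\tilde v|\le Cb$ and $|\tilde u(0,t)|\le Cb$ on $[s_2,T]$.

Now let $\hat t=t-s_2$, and let $\tilde b$ be a large multiple of $b$. The functions
\[
\pm H_1+\e^{|\sigma^u|\hat t}\Big(\tilde b(1+\hat t)+M\big(1+x-\tfrac12\lambda_0\hat t\,\big)^+\Big)
\]
are barriers for $\pm u$ that dominate $\pm\tilde u$ at time $s_2$ and on $x=0$. At time $T$ they are $O(b)$.
\end{proof}

We also need a bound on the growth within a window.

\begin{lemma}\label{lem:growth}
Let $(w,U)$ be bounded and satisfy \eqref{eq:control}, and let $m\ge\norm{W^0}_\infty$. Set $I(t)=m+E+\int_0^t\norm{w(s)}_\infty\dd s$. Suppose that on $[0,T]$
\begin{equation}\label{eq:crude}
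\begin{aligned}
\norm{u(t)}_\infty&\le C\big(I(t)+\sup_{s\le t}\norm{v(s)}_\infty\big),\\
\norm{v(t)}_\infty&\le C\big(I(t)+\eps\sup_{s\le t}\norm{u(s)}_\infty+\sup_{s\le t-D}|U(s)|\big).
\end{aligned}
\end{equation}
Then $\norm{W(t)}_\infty\le C_1(m+E)$ on $[0,T]$. The same holds on any shorter initial interval.
\end{lemma}
\begin{proof}
For small $\eps$, the term with $\eps$ is absorbed. Gronwall's inequality gives $\norm{w(t)}_\infty\le C(m+E+\sup_{s\le t-D}|U(s)|)$. Applied to \eqref{eq:control}, it gives $|U(t)|\le C(m+\sup_{s\le t}\norm{w(s)}_\infty)$. Alternate the two bounds $\lceil T/D\rceil$ times.
\end{proof}

\section{Stability Analysis with Mode-independent Barriers}\label{sec:stability}
Entropy solutions of a Temple system respect barriers exactly. The proof uses entropies supported on one side of a characteristic line, a device taken from \cite{Serre}.

\begin{lemma}\label{lem:temple}
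For a Temple system there is $r_1>0$, independent of $r$, such that for small $r$ every entropy solution respects every barrier with $|H|\le r_1$ with defect $0$.
\end{lemma}
\begin{proof}
The four cases are symmetric, so we treat $+u$. For $|z|\le r_1$ we choose an entropy $\eta^z$, smooth in $z$, that vanishes on $u=z$ and has $\eta^z_u>0$.

If the $v$-field is genuinely nonlinear, $y(z,\cdot)$ traces a straight line. Let $l(z)$ be its unit normal close to $(1,0)$, and take $\eta^z=l(z)\cdot(y(w)-y(z,0))$. If the $v$-field is linearly degenerate, use Proposition~\ref{prop:classical}(a) with $\eta^z(z,v)=0$ and $\eta^z(u,0)=u-z+A(u-z)^2$. We take $A$ large and then $r_1,r$ small, so that $\eta^z_u/|y_u|$ is positive and increasing in $u$. In both cases the flux is $\psi^z=\int_z^u\lambda_j\eta^z_u\,\dd u$.

Let $\eta^z_+,\psi^z_+$ be the products of $\eta^z,\psi^z$ with $\mathbf 1_{u>z}$. We claim that
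\begin{equation}\label{eq:jump}
[\psi^z_+]-s[\eta^z_+]\le0
\end{equation}
across any admissible jump of speed $s$, where $[\cdot]$ is the right value minus the left value.

Across a $v$-jump, $u$ is constant. The left side of \eqref{eq:jump} then vanishes, by the Rankine--Hugoniot relation in the first case and because $s=-\mu_j$ along the wave in the second. Across a $u$-jump, $v$ is constant and the left side equals
\[
\int_{u_l}^{u_r}(\lambda_j-s)\,|y_u|\,k(u)\,\dd u,\qquad k=\mathbf 1_{u>z}\,\eta^z_u/|y_u| .
\]
This is zero for a contact discontinuity. For a shock, the direction of $y_u$ is constant along the wave. Hence $k$ is nondecreasing in both cases, and the Rankine--Hugoniot relation reads $\int_{u_l}^{u_r}(\lambda_j-s)|y_u|\,\dd u=0$. Subtract from $k$ its value at the point where $\lambda_j=s$. Since $\lambda_j$ decreases from the left state to the right state, \eqref{eq:jump} follows.

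Mollify $\eta^z_+$ and $\psi^z_+$ in $z$ with a nonnegative kernel. The result is smooth in $(w,z)$, is an entropy pair for each $z$, and satisfies \eqref{eq:jump}. We evaluate it at $z=H(x,t)$ and apply Vol'pert's chain rule for BV functions \cite{Dafermos}. The jump part is nonpositive, and the rest is the mollification of
\[
\mathbf 1_{u>z}\big(\eta^z_uG_1+\eta^z_vG_2+\partial_z\eta^zH_t+\partial_z\psi^zH_x\big).
\]
On $u=z$ we have $\eta^z_v=0$, $\partial_z\eta^z=-\eta^z_u$ and $\partial_z\psi^z=-\lambda_j\eta^z_u$. The bracket therefore differs from $\eta^z_u(G_1-H_t-\lambda_jH_x)$ by at most a multiple of $|u-z|$. By \eqref{eq:barrier}, $G_1-H_t-\lambda_jH_x\le\sigma^u(u-H)$. Removing the mollification, we obtain
\[
\partial_t\eta^H_+(w)+\partial_x\psi^H_+(w)\le C_H\,\eta^H_+(w),
\]
where $C_H$ depends on $H$ and on the plant. The flux is zero at $x=0$ and nonnegative at $x=1$, and $\eta^H_+(w)$ vanishes initially. By Gronwall's inequality it vanishes at all later times, so $u\le H$.
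\end{proof}

In a general plant, a shock of one family changes the other coordinate by a cubic amount. The next lemma constructs a solution and bounds the resulting defect. As in Glimm's theorem for two equations \cite{Glimm}, the total variation need not be small: only its product with the amplitude must be.

\begin{lemma}\label{lem:glimm}
There are $c_0,C_2>0$, depending only on the nominal data, with the following property. Let the path have $N$ jumps in $(0,T]$, and put $m=\norm{W^0}_\infty$ and $B=\norm{W^0}_{BV}+Nm$. If $m\le c_0r$ and $\Gamma mB\le c_0$, there is a closed-loop entropy solution on $[0,T]$ with
\begin{gather}
\norm{W(t)}_\infty\le C_2m,\qquad \norm{W(t)}_{BV}\le C_2B,\label{eq:win1}\\
\norm{W(T)}_\infty\le C_2\big(\omega(\eps)+\Gamma mB\big)m .\label{eq:win2}
\end{gather}
Its boundary traces have total variation at most $C_2B$.
\end{lemma}
\begin{proof}
We may assume $m>0$. Fix $\delta\in(0,\eps]$.

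\emph{Step 1: the random choice scheme.}
Let $L=2\max\{\lambda_0,\mu_0\}$, $h=1/K$, $h_t=h/(2L)$ and $t_n=nh_t$. Step $n$ uses the mode $\theta(t_n)$. The approximation $w^h$ equals $w_k^n$ on $((k-1)h,kh)\times[t_n,t_{n+1})$, and $w_k^0=w^0(kh-)$. Let $U^h$ solve \eqref{eq:control} with $w^h$ in place of $w$, and put $\nu^n=U^h(t_n-D)$.

We add two boundary states $w_0,w_{K+1}$, which serve as the boundary values of $w^h$. Fan $k$ joins $w_{k-1}$ to $w_k$ and has strengths $(\alpha_k,\beta_k)$. The boundary states are defined by
\begin{align*}
u_0&=\phi_j(v_0),&\beta_1&=0,\\
v_{K+1}&=\rho_j(u_{K+1})+\nu^n,&\alpha_{K+1}&=0 .
\end{align*}
By the implicit function theorem, they and $\alpha_1,\beta_{K+1}$ are $C^1$ functions of $(w_1,w_K,\nu^n)$. Their derivatives are within $C\eps$ of those of the linear maps
\begin{equation}\label{eq:ghost}
\begin{aligned}
w_0&=(\phi_0v_1,v_1),&\alpha_1&=u_1-\phi_0v_1,\\
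w_{K+1}&=(u_K,\nu^n),&\beta_{K+1}&=\nu^n-v_K .
\end{aligned}
\end{equation}
Let the speeds $s^n$ be independent and uniform on $(-L,L)$. A step has three parts.

(i) For $1\le k\le K$, let $w_k^*$ be the state at speed $s^n$ in fan $k$ if $s^n>0$, and in fan $k+1$ otherwise.

(ii) Set $w_k^{n+1}=w_k^*+h_t(\Sigma^{\rm d}w_k^*+S_k^n)$, where $S_k^n$ is given by \eqref{eq:source} for $w^h$ at $(kh,t_n)$.

(iii) Update the mode and the boundary states.

Put $M=2C_1m$ and $\bar V=C_3(\norm{W^0}_{BV}+(1+N)M)$. Let $V^n=\sum_k(|\alpha_k|+A|\beta_k|)$. The constants $A$ and $C_3$ are chosen below. We prove by induction, for every choice of the $s^n$, that
\begin{equation}\label{eq:boot}
\max_k|w^n_k|\le M,\qquad V^n\le\bar V .
\end{equation}
These bounds hold for $n=0$ if $C_1,C_3$ are large. One step enlarges them by at most a fixed factor. We may therefore assume them up to that factor while deriving them. If $c_0$ is small, all states lie in $\Omega$ and $\Gamma M\bar V$ is as small as we wish.

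\emph{Step 2: total variation.}
The boundary fans contain only incoming waves. So (i) is an ordinary Glimm step on the line, with the data extended by constants. It cuts each fan into two parts and merges adjacent parts. Let $\Dcal^n$ be the sum of $\Dcal$ over the merging pairs, and let $Q^n$ be the sum of $\Dcal$ over all pairs of fans $k<k'$. By Proposition~\ref{prop:classical}(c), the new strengths differ from the sums of the merging ones by at most $C\Gamma M\Dcal^n$ in total. Cutting leaves $Q$ unchanged, and $\Dcal$ is subadditive in each fan. Hence (i) changes $Q$ by at most
\[
-\Dcal^n+C\Gamma M\bar V\Dcal^n\le-\tfrac12\Dcal^n .
\]

After (i), the boundary fans may contain outgoing waves $\beta_1^*$ and $\alpha_{K+1}^*$. Set
\begin{align*}
O^n&=|\beta_1^*|+|\alpha_{K+1}^*|,\\
R^n&=h(V^n+M)+|\nu^{n+1}-\nu^n|+M\mathbf 1_{\theta(t_{n+1})\ne\theta(t_n)} .
\end{align*}
By Proposition~\ref{prop:classical}(b), part (ii) changes the interior strengths by at most $Ch(V^n+M)$ in total. A change of mode alters them by at most $C\Gamma M^2\bar V\le CM$.

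Let $\hat w$ be the state reached from $w_0$ by the wave $\alpha_1^*$ alone. The boundary solver maps $\hat w$ to $(w_0,\alpha_1^*)$, and $w_1^*-\hat w=(0,\beta_1^*)+O(\eps|\beta_1^*|)$. The same reasoning applies at $x=1$. By \eqref{eq:ghost},
\begin{align*}
|\alpha_1^{n+1}-\alpha_1^*|&\le(|\phi_0|+1)|\beta_1^*|+CR^n,\\
|\beta_{K+1}^{n+1}-\beta_{K+1}^*|&\le C\eps|\alpha_{K+1}^*|+CR^n,
\end{align*}
and the boundary states move by at most $C(O^n+R^n)$. Part (iii) removes the outgoing waves. With $A=|\phi_0|+2$ and $\eps$ small, we obtain
\begin{align*}
V^{n+1}+\tfrac12O^n&\le V^n+C\Gamma M\Dcal^n+CR^n,\\
Q^{n+1}+\tfrac12\Dcal^n&\le Q^n+C\bar V(O^n+R^n).
\end{align*}
Since $Q^0\le\bar VV^0$, the second inequality gives
\[
\sum_{i<n}\Dcal^i\le C\bar V\Big(V^0+\sum_{i<n}(O^i+R^i)\Big).
\]
Insert this in the sum of the first inequality. As $\Gamma M\bar V$ is small, $V^n+\sum_{i<n}O^i\le C(V^0+\sum_{i<n}R^i)$.

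Next, $\norm{w^{i+1}-w^i}_{L^1}\le Ch(V^i+M)$. The Volterra equation \eqref{eq:control} therefore bounds the BV norm of $U^h$ on $[-D,t_n]$, and with it $\sum_{i<n}|\nu^{i+1}-\nu^i|$, by
\[
C\Big(\norm{W^0}_{BV}+h\sum_{i<n}(V^i+M)\Big).
\]
For a suitable $C_3$, Gronwall's inequality now yields
\begin{equation}\label{eq:production}
V^n+\sum_{i<n}\big(\Gamma M\Dcal^i+O^i+R^i\big)\le\bar V .
\end{equation}
In particular, the total strength created up to step $n$ and the variation in time of the boundary states are at most $C\bar V$.

\emph{Step 3: discrete characteristics.}
We trace $u$ backwards. If $s^i>0$, then $u_k^*$ lies between $u_k$ and the value $u_{k-1}+O(\Gamma|\beta_k|^3)$ of the middle state of fan $k$. It equals the middle value if $s^i<\lambda_0-\eps$, and then we call $k-1$ the predecessor of cell $k$. It equals $u_k$ if $s^i>\lambda_0+\eps$, and then the predecessor is $k$. For intermediate $s^i$, we choose the predecessor that corresponds to the larger of the two values. If $s^i\le0$, the predecessor is $k$. In that case $u_k^*=u_k+O(\Gamma|\beta|^3)$, where $\beta$ is the part of $\beta_{k+1}$ that moves to fan $k$.

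From any cell we obtain a chain $(k_i)$ that runs back to any chosen earlier step, or ends in cell $0$. Along it, for small $h$,
\begin{equation}\label{eq:chain}
u^{i+1}_{k_{i+1}}\le(1+\sigma^uh_t)u^i_{k_i}+h_t(S_1)^i_{k_{i+1}}+C\Gamma M^2b^i .
\end{equation}
Here $b^i$ is the absolute strength of the $v$-wave that passes from the right of the chain to its left. No $v$-wave passes the other way. So in each step $\sum_{k>k_i}|\beta_k|$ loses $b^i$ and gains at most the newly created strength. By \eqref{eq:production}, $\sum_ib^i\le C\bar V$.

The same construction applies to $-u$ and $\pm v$. Also $|v_0-v_1|+|u_{K+1}-u_K|\le C\Gamma M^2\bar V$. Hence $w^h$, including its boundary states, satisfies \eqref{eq:crude} with $E=C\Gamma M^2\bar V$. For small $c_0$ we have $E\le m$. Lemma~\ref{lem:growth} then bounds $w^h$ and $U^h$ by $M$, which closes the induction \eqref{eq:boot}.

\emph{Step 4: the limit $h\to0$.}
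In this step the $O(\cdot)$ terms may depend on everything except $h$. The state $w_k^*$ is the value, at a uniformly distributed point of cell $k$, of the exact source-free solution after time $h_t$. For a convex entropy, therefore,
\[
\E\big[\eta(w_k^*)\mid s^0,\dots,s^{n-1}\big]\le\eta(w_k^n)-\frac{h_t}{h}(\Psi_{k+1}-\Psi_k),
\]
where $\Psi_k$ is the entropy flux at the middle state of fan $k$. For the two boundary fans that state is the boundary state. In general it is within $C|\alpha_k|$ of $w_k^n$.

Multiply by $h$ times a nonnegative test function, and sum over $k$ and $n$. After the sum over $k$, the deviations from the conditional means are martingale differences of size $O(h)$. Their sum over $n$ has mean square $O(h)$. Along $h=2^{-i}$ it tends to zero almost surely, simultaneously for a countable dense family of entropies and test functions. By Kolmogorov's inequality we also have, almost surely and uniformly in $n$,
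\begin{equation}\label{eq:lln}
h\,\#\{i<n:\ s^i\text{ lies between }0\text{ and }a\}-|a|t_n\to0
\end{equation}
for $a=\lambda_0\pm\eps$ and $a=-\mu_0\pm\eps$. Fix a sample with these properties.

By Helly's theorem, along a subsequence $w^h\to w$ in $L^1$, uniformly in time, and the boundary states converge almost everywhere. Then $U^h\to U$ and $J_\delta w^h\to J_\delta w$ uniformly. The limit satisfies \eqref{eq:control}, and \eqref{eq:entropy} with the source \eqref{eq:source}. Take $\eta=\pm y_i$ and test functions that do not vanish at $x=0,1$. This shows that the traces of $w$ and the limiting boundary states have the same flux. Since $f_j$ is injective on $\Omega$, they coincide. Thus $W$ is a $\delta$-solution that satisfies \eqref{eq:win1} and the bound on the traces.

\emph{Step 5: contraction.}
By \eqref{eq:lln}, any sequence of chains for $\pm u$ has a subsequence that converges uniformly to a curve $X$ with $|\dot X-\lambda_0|\le\eps$. If $H$ is a barrier, then
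\[
\frac{\dd}{\dd t}H(X(t),t)\ge\sigma^uH\pm S_1
\]
along almost every translate of $X$. Since $S$ is continuous in $x$, this also holds along $X$. The source sums in \eqref{eq:chain} converge to the corresponding integrals along $X$. Hence $w^h$ respects each fixed barrier with defect $C\Gamma M^2\bar V+o(1)$. The same holds for $\pm v$.

Apply Lemma~\ref{lem:contraction} to $\tilde w=w^h$, with $E=C\Gamma M^2\bar V+\eps M$ and $h$ small. Letting $h\to0$ and using \eqref{eq:Z2} for the input history, we get \eqref{eq:win2}. All the bounds are independent of $\delta$. We finally let $\delta\to0$, using Helly's theorem and identifying the traces as in Step~4.
\end{proof}

We can now state the stability results. Both concern the estimate
\begin{equation}\label{eq:decay}
\norm{W(t)}_\infty\le C^\star\e^{-\kappa t}\norm{W^0}_\infty .
\end{equation}

\begin{theorem}\label{thm:temple}
Let Assumption~\ref{as:control} hold and let $\kappa>0$. There are $\Delta^\star,C^\star>0$, depending only on $\kappa$ and the nominal data, with the following property. Consider a Temple system that satisfies Assumption~\ref{as:plant} and $\Delta_{\max}\le\Delta^\star$. For every small $r$ there is $r_0>0$ such that, for every path and every BV datum with $\norm{W^0}_\infty\le r_0$:

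(a) the closed loop \eqref{eq:pde}--\eqref{eq:right}, \eqref{eq:control} has a global entropy solution, which can be chosen adapted to $\theta$;

(b) every entropy solution satisfies \eqref{eq:decay}.

The number $r_0$ is independent of the path, of the transition rates and of $\TV(W^0)$.
\end{theorem}
\begin{proof}
Let $W$ be an entropy solution. Apply Lemma~\ref{lem:temple} to the barriers $\e^{|\Sigma_0|t}(h_0+C\int_0^t\norm{w}_\infty\dd s)$, where $h_0$ bounds the initial and inflow values on the interval considered. This gives \eqref{eq:crude} with $E=0$. By Lemma~\ref{lem:growth}, $\norm{W}_\infty\le M:=C_1\norm{W^0}_\infty$ on $[0,T]$. Lemmas~\ref{lem:weak}, \ref{lem:contraction} and~\ref{lem:temple}, with $\tilde w=w$ and $\delta=E=0$, then give
\[
\norm{W(T)}_\infty\le C\omega(\eps)\norm{W^0}_\infty .
\]
All the barriers used are $O(r)$, hence bounded by $r_1$ for small $r$. Choose $\eps$ so that $C\omega(\eps)\le\e^{-\kappa T}$, and set $\Delta^\star=\eps/2$. Iteration over windows proves (b) for $\norm{W^0}_\infty\le c_0r$, with $C^\star=C_1\e^{\kappa T}$. Since $\Gamma=0$, Lemma~\ref{lem:glimm} applies on each window whatever the values of $N$ and of the total variation. So a global solution exists for such data.

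To obtain an adapted solution, freeze a mode and fix an integer $b$. Consider the global solutions with $\norm{W^0}_\infty\le c_0r$ and $\norm{W^0}_{BV}\le b$ whose BV norms and trace variations on window $i\ge1$ are at most $C_2^ib$. By the limit argument of Lemma~\ref{lem:glimm}, they form a compact set for locally uniform $L^1$ convergence. The map from solutions to data is continuous and onto, so it has a Borel right inverse. At time $0$ and at each jump time, restart with this selection, using the least admissible $b$. If $r_0=c_0r/C^\star$, part (b) shows that every restart is allowed.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:control} hold and let $\kappa>0$. There are $\Delta^\star,C^\star>0$, depending only on $\kappa$ and the nominal data, with the following property. Consider any plant that satisfies Assumption~\ref{as:plant} and $\Delta_{\max}\le\Delta^\star$. Write $m=\norm{W^0}_\infty$ and $\Ncal=\sum_n\e^{-T_n}$. For every small $r$ there is $r_0>0$ such that, if
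\begin{equation}\label{eq:cond}
m\le r_0,\qquad m\,\TV(W^0)\le r_0,\qquad m^2\Ncal\le r_0,
\end{equation}
then the closed loop has a global entropy solution satisfying \eqref{eq:decay}. The last condition in \eqref{eq:cond} fails with probability at most $\exp(2\tau^\star-r_0/m^2)$.
\end{theorem}
\begin{proof}
Let $\vartheta=\min\{\e^{-\kappa T},\e^{-T},1/(2C_2)\}$. Choose $\eps$ and $c_1\le c_0$ with $C_2(\omega(\eps)+c_1)\le\vartheta$, and set $\Delta^\star=\eps/2$. Let $m_i$ and $b_i$ be the sup and BV norms of $W(iT)$. Let $N_i$ be the number of jumps in $(iT,(i+1)T]$, so that $N_i\le\e^{(i+1)T}\Ncal$. We show by induction that
\[
m_i\le\vartheta^im,\qquad \Gamma m_ib_i\le c_1/2 .
\]
For small $r_0$ this holds at $i=0$. If it holds at $i$, then $\Gamma N_im_i^2\le\Gamma\e^Tr_0\le c_1/2$. Lemma~\ref{lem:glimm} extends the solution by one window, with $m_{i+1}\le\vartheta m_i$ and
\[
\Gamma m_{i+1}b_{i+1}\le\vartheta C_2\,\Gamma m_i(b_i+N_im_i)\le c_1/2 .
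\]
Together with \eqref{eq:win1}, this gives \eqref{eq:decay} with $C^\star=C_2\e^{\kappa T}$.

The jump times can be realized as a subset of a Poisson process of rate $\tau^\star$. By Campbell's formula,
\[
\E\,\e^{\Ncal}\le\exp\Big(\tau^\star\int_0^\infty\big(\e^{\e^{-t}}-1\big)\dd t\Big)\le\e^{2\tau^\star}.
\]
Markov's inequality gives the probability bound.
\end{proof}

\begin{remark}
Linear plants are Temple systems, so Theorem~\ref{thm:temple} contains a sup-norm version of the main result of \cite{ZCYL}. The threshold $\Delta^\star$ does not depend on the nonlinear terms, and no derivative of the kernels is used. In contrast with \cite{CEGGP}, the sources and the total variation may be large. In Theorem~\ref{thm:general} the solution is constructed path by path, and \eqref{eq:decay} is asserted only for that solution.
\end{remark}

\begin{remark}
Theorem~\ref{thm:temple} fails without common Riemann coordinates. Take $y(w)=w$, $g_j=0$, $f_1=(u,-v)$ and $f_2=(u,u^2-v)$. Both modes are linearly degenerate and have the same linearization. For $u^0=m\sin kx$ and $v^0=0$, outside the influence of the boundaries,
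\[
v(x,t)=-m^2k\int_0^t\mathbf 1_{\theta(s)=2}\sin\big(2k(x+t-2s)\big)\dd s .
\]
A path that follows the sign of the sine makes this of order $m^2kt$, and $k$ is arbitrary.
\end{remark}

\section{Loss of pathwise stabilizability}\label{sec:loss}
We now suppose that the $u$-field is genuinely nonlinear and that $\Kcal\neq0$. After changing the sign of $(u,y_1)$ or of $(v,y_2)$, we may assume $\partial_u\lambda_j>0$ and $\Kcal>0$. Only \eqref{eq:pde} and \eqref{eq:left} are used in this section. The constants, and the required smallness of $r$, now depend only on $y$, the fluxes and a Lipschitz bound for the $\phi_j$.

The mechanism is a ratchet. A jump that emits a shock raises $v(0,t)$ by a cubic amount, and a jump that emits a rarefaction does not lower it. The next lemma proves this for every entropy solution, without appealing to uniqueness.

\begin{lemma}\label{lem:ratchet}
Let $w$ be an entropy solution of \eqref{eq:pde}, \eqref{eq:left} in a fixed mode $j$ on an interval starting at $t=0$. Let $w(0+,0)=\bar w=(\bar u,\bar v)$ and $\alpha=\phi_j(\bar v)-\bar u$. For a function $F(w)$, define
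\[
\langle F\rangle=\frac2{\tau^2}\int_0^\tau(\tau-t)F(w(0+,t))\,\dd t .
\]
If $r$ is small, there is $c>0$, independent of $w$, such that
\[
\liminf_{\tau\downarrow0}\ \langle v\rangle\ge\bar v+c\,(\alpha^+)^3 .
\]
\end{lemma}
\begin{proof}
For $a>0$, let $\chi_a=(a(\tau-t)-x)^+$, and let $\mathcal T_a$ be its support in $x,t\ge0$. Put $\{F\}_a=2\tau^{-2}\iint_{\mathcal T_a}F(w)$, so that $\{1\}_a=a$. Let $(\eta,\psi)$ be a Lipschitz pair with $\eta(\bar w)=0$, and let $\pi_\eta$ be the measure $\partial_t\eta(w)+\partial_x\psi(w)$. Green's formula gives, as $\tau\downarrow0$,
\begin{equation}\label{eq:green}
\frac2{\tau^2}\int\chi_a\,\dd\pi_\eta=\{a\eta+\psi\}_a-a\langle\psi\rangle+o(1).
\end{equation}
A bounded source contributes $O(\tau)$ to the left side. Fix $0<\ell<\min_\Omega\mu_j$ and a large $L>\max_\Omega\mu_j$.

\emph{Step 1: $v$ does not decrease.}
Let $\zeta$ be the entropy with $\zeta(u,\bar v)=0$ and $\zeta(0,v)=\bar v-v+A(v-\bar v)^2$. For $\bar v=0$, the entries \eqref{eq:hessian} at the origin are $\Kcal$ and $2A+\partial_{vv}y_2(0)$. Choose $A$ large and then $r$ small. Then $\zeta$ is uniformly convex and $\zeta_v\le-1/2$, uniformly in $\bar v$. Its flux is $-\int_{\bar v}^v\mu_j\zeta_v\,\dd v=-\tilde\mu\zeta$, where $\tilde\mu$ is an average of $\mu_j$. We may assume $2\ell\le\tilde\mu\le L/2$.

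The function $\zeta^+$ is convex and has flux $-\tilde\mu\zeta^+$. Its mollifications in the parameter $\bar v$ are smooth convex entropies with bounded gradients. So $\pi_{\zeta^+}$ is bounded above by a constant. Formula \eqref{eq:green} with $a=L$ gives
\[
\{(L-\tilde\mu)\zeta^+\}_L+L\langle\tilde\mu\zeta^+\rangle\le o(1).
\]
Since $\zeta^+$ is comparable to $(\bar v-v)^+$, this proves the lemma when $\alpha\le0$.

\emph{Step 2: dissipation raises $v$ at the boundary.}
By \eqref{eq:entropy}, $\pi_\zeta=\zeta'G-\mathfrak m$ for a measure $\mathfrak m\ge0$. Put $\mathfrak M=2\tau^{-2}\int\chi_\ell\,\dd\mathfrak m$. Use \eqref{eq:green} with $a=\ell$, and discard the terms in $\zeta^+$ by Step~1:
\[
\mathfrak M+\{(\tilde\mu-\ell)\zeta^-\}_\ell=\ell\langle\tilde\mu\zeta^-\rangle+o(1).
\]
Using Step~1 again, we conclude that
\begin{equation}\label{eq:diss}
\mathfrak M+\{|v-\bar v|\}_\ell+\langle|v-\bar v|\rangle\le C\langle v-\bar v\rangle+o(1).
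\end{equation}

\emph{Step 3: compression forces an increase.}
Let $\alpha>0$. Fix a nonzero smooth function $b\ge0$ supported in $(0,1)$, and set $b_\alpha(u)=\alpha^2b((u-\bar u)/\alpha)$. Let $\eta$ be the entropy with $\eta(u,\bar v)=b_\alpha(u)$ and $\eta(\bar u,v)=0$. Its $C^2$ norm is bounded independently of $\alpha$, so $C\zeta\pm\eta$ are convex. The left side of \eqref{eq:green} with $a=\ell$ is therefore at most $C\mathfrak M+o(1)$ in absolute value.

Normalize the flux by $\psi(\bar u+\alpha,\bar v)=0$. By \eqref{eq:left}, $|\langle\psi\rangle|\le C\langle|v-\bar v|\rangle$. On the line $v=\bar v$, integration by parts shows that $\ell\eta+\psi$ equals
\[
F(u)=(\ell+\lambda_j)b_\alpha(u)+\int_u^{\bar u+\alpha}\partial_u\lambda_j(z,\bar v)\,b_\alpha(z)\,\dd z .
\]
We have $F\ge0$ and $F(\bar u)\ge c\alpha^3$. By \eqref{eq:green} and \eqref{eq:diss},
\begin{equation}\label{eq:F}
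\{F\}_\ell\le C\langle v-\bar v\rangle+o(1).
\end{equation}

Finally, subtract from $\zeta$ its tangent plane at $y(\bar w)$. This gives a convex entropy comparable to $|w-\bar w|^2$, the relative entropy \cite{Dafermos}. For large $L$, its flux is at most $L$ times its value in modulus. Integration of its entropy inequality over $Lt<x<L(2\tau-t)$ shows that the mean of $|w-\bar w|^2$ over $\mathcal T_\ell\cap\{x>Lt\}$ tends to zero. This set is a fixed fraction of $\mathcal T_\ell$. Hence $\{F\}_\ell\ge c\alpha^3-o(1)$, and \eqref{eq:F} gives the result.
\end{proof}

In the next theorem, ``adapted'' refers to any filtration with respect to which $\theta$ has the rates $\tau_{ij}$. The controller may thus be nonlinear, randomized, aware of the mode and free of delay.

\begin{theorem}\label{thm:no}
Let Assumption~\ref{as:plant} hold, with a genuinely nonlinear $u$-field and $\Kcal\ne0$, and let $r$ be small. Suppose that $\theta(0)=1$, that $\tau_{12}(t),\tau_{21}(t)>0$ for all $t$, and that $|\phi_1'-\phi_2'|\ge d$ on $[-2r,2r]$ for some $d\in(0,1]$. Let $w^0$ be any datum with $\Kcal\,v^0(0+)>0$, and put $m=|v^0(0+)|$.

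There is an integer $n_*\le Cd^{-3}m^{-2}$ with the following property. For every $t_*>0$, no adapted process is almost surely an $\Omega$-valued entropy solution of \eqref{eq:pde}, \eqref{eq:left} on $[0,\min\{t_*,T_{n_*}\}]$ with datum $w^0$. In particular, no causal controller at $x=1$ keeps all sufficiently small states in $\Omega$ with probability one.
\end{theorem}
\begin{proof}
Let $j_n=1$ for even $n$ and $j_n=2$ for odd $n$. For one parity of $n\ge1$, which we call compressive,
\[
\phi_{j_n}(v)-\phi_{j_{n-1}}(v)\ge dv\qquad\text{for }0\le v\le2r .
\]
With $c$ from Lemma~\ref{lem:ratchet}, let $\gamma=\min\{m/8,\,c(dm/2)^3/4\}$. Define $z_0=m$ and
\[
z_{n+1}=z_n-\gamma+c\,(dz_n)^3\,\mathbf 1_{n\text{ compressive}} .
\]
Then $z_n\ge m/2$ for all $n$, and $z_{n+2}\ge z_n+\frac c2(dz_n)^3$ for compressive $n$. Doubling a level $z\le1$ takes at most $Cd^{-3}z^{-2}$ steps. Summing a geometric series, we find $n_*\le Cd^{-3}m^{-2}$ with $z_{n_*}>2r$.

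Suppose that a process as in the statement exists. Let $T_0=0$, and let $\mathcal E_0$ be the sure event. For $1\le n\le n_*$, let $\mathcal E_n$ be the event that $T_n<t_*$, that the first $n$ jumps lead to $j_1,\dots,j_n$, and that $w(0+,T_n)$ belongs to
\[
\mathcal G_n=\{(u,v):\ v\ge z_n,\ u=\phi_{j_{n-1}}(v)\}.
\]
We show by induction that $\Prob(\mathcal E_n)>0$.

Let $n<n_*$. On $\mathcal E_n$, apply Lemma~\ref{lem:ratchet} from time $T_n$. We have $\bar v\ge z_n$, and $\alpha\ge dz_n$ if $n$ is compressive. Since \eqref{eq:left} holds almost everywhere, the set
\[
\mathcal I_n=\{t\in(T_n,T_{n+1}]:\ t<t_*,\ w(0+,t)\in\mathcal G_{n+1}\}
\]
has positive Lebesgue measure. The process $w(\cdot,t)$ is adapted and continuous in $L^1$, hence predictable, and the trace is a Borel function of it. The compensation formula for the jumps from $j_n$ to $j_{n+1}$ \cite{Bremaud} gives
\[
\Prob(\mathcal E_{n+1})\ge\E\Big[\mathbf 1_{\mathcal E_n}\int_{\mathcal I_n}\tau_{j_nj_{n+1}}(t)\,\dd t\Big]>0 .
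\]
On $\mathcal E_{n_*}$ we have $v(0+,T_{n_*})>2r$, which contradicts $w\in\Omega$.
\end{proof}

\begin{remark}
The exponents in Theorems~\ref{thm:general} and~\ref{thm:no} agree. For a fixed small mismatch, $cm^{-2}$ jumps still allow a decaying solution, whereas $Cm^{-2}$ jumps can expel every adapted one. The proof of Theorem~\ref{thm:no} uses only the boundedness of the source, so bounded distributed actuation does not remove the obstruction either.
\end{remark}

\section{Examples}\label{sec:examples}
\emph{Traffic flow.} The Aw--Rascle--Zhang model \cite{AR,YK} has density $\varrho$, velocity $V$ and pressure $\Pi(\varrho)$, with $(\varrho\Pi)''>0$. The conserved variables are $\varrho$ and $\varrho(V+\Pi)$. At a congested equilibrium, where $0<V<\varrho\Pi'$, let $u$ and $v$ be the deviations of $V+\Pi$ and $V$. The $u$-field is linearly degenerate. The integral curves of the $v$-field are rays in the plane of the conserved variables. Theorem~\ref{thm:temple} therefore applies to small jumps of the relaxation time and of the reflections in \eqref{eq:left}, \eqref{eq:right}.

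\emph{Gas flow.} Consider a subsonic isentropic gas with sound speed $a(\varrho)$, where $(\varrho a)'>0$. This includes the Saint-Venant equations. Both fields are genuinely nonlinear. Along an integral curve of the $u$-field, the momentum has second derivative $(\varrho a)'/\varrho$ with respect to $\varrho$. Thus $\Kcal\ne0$, and Theorems~\ref{thm:general} and~\ref{thm:no} are the relevant ones.

The escape is explicit for an isothermal gas near rest, with unit sound speed and no source. Here $u=V+\log\varrho$ and $v=V-\log\varrho$. Let $u(0,t)=k_{\theta(t)}v(0,t)$ with $k_2=k_1+d$, and start from the constant state $(k_1m,m)$ with $m>0$. Let the mode alternate at the times $T_n=t_*(1-2^{-n})$, where $t_*$ is so small that no signal from $x=1$ interferes.

Each jump emits one $u$-wave. For $t\le t_*$ we have $t-T_{n+1}\le(t-T_n)/2$, and the speeds of the $u$-waves in $\Omega$ differ by a factor less than $2$. So no two waves meet, and the solution is a train of Riemann fans. A jump from mode $2$ to mode $1$ emits a rarefaction and leaves $v(0,t)$ unchanged. A jump from mode $1$ to mode $2$ emits a shock. If its density ratio is $\e^s$, it raises $u(0,t)$ by $2\sinh(s/2)+s$ and $v(0,t)$ by $2\sinh(s/2)-s$. One cycle therefore acts as
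\[
v\mapsto v+\frac{(dv)^3}{192}+O\big((dv)^5\big).
\]
As $m\to0$, the solution leaves $\Omega$ after approximately $192\,d^{-3}m^{-2}$ jumps. The linearized plant with $v(1,t)=0$, on the other hand, vanishes in finite time on every path.

The same train arises when $u(0,t)$ is prescribed to alternate between $0$ and $m$. Small initial and boundary data can thus produce a response of fixed size. This contrasts with the Cauchy problem, where the solutions of Glimm and Lax \cite{GL} remain small.

\section{Conclusion}\label{sec:conclusion}
For $2\times2$ plants whose modes share their conserved variables and Riemann coordinates, the local validity of the pathwise guarantee of \cite{ZCYL} depends on the wave curves. Under a small mismatch, it holds for Temple systems with a deterministic basin in $L^\infty$. It fails under every causal controller when a genuinely nonlinear field with nonzero curvature enters through a jumping reflection. For such plants with small mismatch, the critical number of jumps for BV data of size $m$ is of order $m^{-2}$.

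Three questions remain open here. One is the uniqueness of the solutions. Another is the pathwise behavior of non-Temple plants not covered by Theorem~\ref{thm:no}, for instance those with $\Kcal=0$. The third is the exact order of the escape probability.

\end{document}
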